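# The computational role of the rank condition in high-dimensional instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation and confidence intervals in a linear instrumental variables model with an $s$-sparse regression vector and $k$-sparse first-stage equations. Let $F=n/k$, let $s\ll\sqrt n$, and ignore logarithmic factors. Under the classical rank condition, a semidefinite program yields the rate of exogenous sparse regression and root-$n$ confidence intervals whenever $F\gg\sqrt s$. No procedure does so when $F\ll\sqrt s$. Weakening the rank condition to a restricted eigenvalue condition leaves this threshold unchanged but changes the computational problem. For $\sqrt s\ll F\ll s$ we attain the same guarantees in time $\exp(s^2/F^2)$, and we prove a matching lower bound against polynomials of degree $s^2/F^2$. Under the low-degree conjecture, root-$n$ confidence intervals in this range therefore exist but cannot be computed in polynomial time.

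**Keywords:** High-dimensional inference, instrumental variables, computational–statistical gap.

## 1. Introduction

### 1.1. Overview

In sparse regression with exogenous regressors, a restricted eigenvalue condition lets a convex program attain the rate $\sqrt{s\log p/n}$ [3]. A one-step update then gives root-$n$ confidence intervals when $s\log p=o(\sqrt n)$ [16, 20, 24]. For the convex program, it does not matter whether the population Gram matrix is invertible.

We show that invertibility does matter under endogeneity. Consider the linear instrumental variables (IV) model
$$y=X\beta+u,\qquad X=ZA+V,$$
where $X$ and $Z$ may both have more columns than rows. The vector $\beta$ has at most $s$ nonzero entries, and each column of $A$ has at most $k$. Gold, Lederer and Tao [13] construct root-$n$ confidence intervals in this model when
$$k^2s\log p=o(\sqrt n).$$
They ask whether the additional powers of sparsity can be removed or have a fundamental cause.

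They also impose the *rank condition*: the covariance matrix $\Sigma_d$ of $\mathbb E[x_i\mid z_i]$ is nonsingular. This requires at least as many relevant instruments as regressors, and they note that it is a strong assumption. Sparse effects can be identified without it [12, 19]. Its natural replacement is a restricted eigenvalue condition on $\Sigma_d$.

These two issues are connected, and the quantity that governs both is
$$F=n/k .$$
In our normalization, $F$ is the order of the first-stage $F$ statistic that one would compute if the $k$ relevant instruments were known.

### 1.2. Our contributions

For $s\log p=o(\sqrt n)$, we determine when the exogenous estimation rate and root-$n$ intervals can be attained, and at what cost. Up to logarithmic factors, the answer is as follows.

| First stage | Rank condition | Restricted eigenvalue condition only |
|---|---|---|
| $F\gg s$ | polynomial time | polynomial time |
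| $\sqrt s\ll F\ll s$ | polynomial time | time $\exp(s^2/F^2)$; polynomials of lower degree fail |
| $F\ll\sqrt s$ | impossible | impossible |

Our primary contribution is the middle row. Under the rank condition, we search a confidence region for $A$ for the matrix that identifies $\beta$ most strongly. A semidefinite relaxation of this search reaches the statistical threshold. Without the rank condition, we give a hierarchy of convex programs whose level $D$ runs in time $p^{O(D)}$ and needs
$$n\gtrsim ks\log p/\sqrt D,\qquad 1\le D\le s .$$
Both results are in Theorems 3.3 and 3.5. Theorem 4.2 shows that this trade-off is optimal in the low-degree framework. It also shows that, at smaller degrees, the error of a linear program cannot be improved beyond a logarithmic factor. Theorem 4.3 supplies the last row.

For example, let $s=n^{0.4}$. The condition of [13] allows $k$ up to $n^{0.05}$, and our semidefinite program allows $k$ up to $n^{0.8}$. Without the rank condition, the computational barrier appears at $k=n^{0.6}$.

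All theorems below are unconditional. Reading Theorem 4.2 as a bound on the running time of arbitrary algorithms requires the low-degree conjecture.

### 1.3. Related work

Sparse first stages for a fixed number of endogenous regressors are studied in [1]. Two-stage Lasso estimators for the present model are analyzed in [13, 18, 25], with bounds that contain the first-stage estimation error. Estimators based on the moment conditions are developed in [2, 6, 12], and our second stage is a program of that type. Belloni, Hansen and Newey [2] obtain root-$n$ intervals from an orthogonalized instrument with $o(\sqrt n/\log p)$ nonzero coefficients. The middle row of the table has $k\gg\sqrt n$. Our one-step update follows [2, 13], with cross-fitting as in [7].

For the low-degree method, see [15, 22]. Sparse vectors that are hidden near the kernel of a random matrix underlie the lower bounds of [10] for certifying restricted isometry and of [4, 17] for sparse regression. We borrow this device. The regression problems in [4, 17] are ill-conditioned, whereas our instances have restricted eigenvalues of constant order. Related barriers are known for sparse canonical correlation [11] and for general linear functionals in exogenous regression [23].

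The lifting $\delta\mapsto\delta\delta^\top$ comes from sparse principal component analysis [8]. So does the idea of trading time for samples by enumerating small supports [9]. Our use of Gaussian mixtures with matched marginal covariances is close to that of [5].

### 1.4. Organization

Section 2 introduces the model and a generic two-stage estimator. Section 3 presents our procedures and their guarantees. Section 4 gives the lower bounds. The proofs are in the Appendix.

### 1.5. Basic notation and preliminaries

Superscripts index the columns of a matrix, $\|M\|_\infty$ is its largest absolute entry, and $e_1$ is the first basis vector. The sub-Gaussian norm of a random vector is the supremum of the $\psi_2$ norms of its unit projections.

For an integer $r\ge1$, let $\|M\|_{[r]}$ be the maximum of $a^\top Mb$ over $r$-sparse unit vectors $a,b$. For a vector $g$, let $\|g\|_{[r]}$ be the Euclidean norm of its $r$ largest entries in absolute value. Put $N_r(w)=\|w\|_2+\|w\|_1/\sqrt r$.

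Sort the entries of $w$ by magnitude and split them into consecutive blocks of size $r$. The Euclidean norms of the blocks sum to at most $N_r(w)$. Hence
$$|g^\top b|\le\|g\|_{[r]}N_r(b),\qquad \|M^\top a\|_{[r]}\le\|M\|_{[r]}N_r(a).\tag{1}$$

## 2. Two-stage estimation

### 2.1. Model

We observe i.i.d. triples $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^{p_x}\times\mathbb R^{p_z}$, $i\le n$, with
$$y_i=x_i^\top\beta+u_i,\qquad x_i=A^\top z_i+v_i .$$
Write
$$\Sigma_z=\mathbb E[z_iz_i^\top],\qquad \Psi=\mathbb E[z_ix_i^\top]=\Sigma_zA,\qquad \Sigma_d=A^\top\Sigma_zA .$$
Let $p=\max(p_x,p_z,n)$, $\lambda=\sqrt{\log p/n}$, and
$$\mathcal C=\{\delta\in\mathbb R^{p_x}:\|\delta\|_1\le2\sqrt s\,\|\delta\|_2\}.$$
Note that $k\lambda^2=\log p/F$. Fix $K\ge1$. In the upper bounds, all constants depend only on $K$. The constants $c,C$ may change from line to line.

**Assumption 2.1 (Specification of $z_i,v_i,u_i$).** These are centered with sub-Gaussian norms at most $K$. Moreover, $\mathbb E[u_i\mid z_i]=0$, $\mathbb E[v_i\mid z_i]=0$, $\mathbb E[u_i^2\mid z_i]=\sigma^2\ge1/K$, and $\Sigma_z\succeq I/K$.

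**Assumption 2.2 (Regularity of $A,\beta$).**

1. $\|\beta\|_0\le s$, and every column $\alpha^l$ of $A$ has $\|\alpha^l\|_0\le k$.
2. $\|A\delta\|_2\le K\|\delta\|_2$ for all $s$-sparse $\delta$.
3. $\delta^\top\Sigma_d\delta\ge\|\delta\|_2^2/K$ for all $\delta\in\mathcal C$.
4. There is a vector $\theta$ with $\Sigma_d\theta=e_1$ and $\|\theta\|_1\le K$.

Let $\mathcal P$ be the class of laws satisfying both assumptions. Let $\mathcal P_{\rm rank}\subset\mathcal P$ be the subclass with $\Sigma_d\succeq I/K$.

**Remark 2.3 (Comparison of assumptions).** Condition 4 serves inference for $\beta_1$. It follows from the bound in [13] on the column $\ell_1$ norms of $\Sigma_d^{-1}$. Unlike [13], we do not bound $\|\beta\|_1$ or $\|\alpha^l\|_1$. A bound on the latter would exclude the diffuse first stages of Section 4. On the other hand, we require $v_i$ to be sub-Gaussian as a vector, whereas [13] allow arbitrary dependence among its components.

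### 2.2. Generic two-stage estimators

Take $n$ even and split the sample into halves, with averages $\mathbb E_n$ and $\mathbb E_n'$. Put $\hat\Sigma_z=\mathbb E_n[z_iz_i^\top]$, $\hat\Psi=\mathbb E_n[z_ix_i^\top]$ and $\hat\Psi'=\mathbb E'_n[z_ix_i^\top]$. Our procedures use the bounds $s,k,K$ and sufficiently large constants $C_1,C_2,C_3$, chosen in this order.

On the first half, compute the Lasso estimates
$$\hat\alpha^l\in\arg\min_a\ \tfrac12\mathbb E_n[(x_{il}-z_i^\top a)^2]+C_1\lambda\|a\|_1$$
and collect them in $\hat A$. Their errors lie with high probability in
$$\mathcal E=\{e:\|e\|_2\le C_2\sqrt k\lambda,\ \|e\|_1\le C_2k\lambda\}.$$
Thus
$$\mathcal A=\{\Gamma\in\mathbb R^{p_z\times p_x}:\gamma^l-\hat\alpha^l\in\mathcal E\text{ for all }l\}$$
is a convex confidence region for $A$. Given any $\hat\Gamma\in\mathcal A$ computed from the first half, let $\hat\beta$ minimize $\|b\|_1$ subject to
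$$\|\mathbb E_n'[\hat\Gamma^\top z_i(y_i-x_i^\top b)]\|_\infty\le C_3\lambda,\qquad\|\mathbb E_n'[z_i(y_i-x_i^\top b)]\|_\infty\le C_3\lambda.\tag{2}$$
Set $\hat\beta=0$ if this linear program is infeasible.

**Definition 2.4 (Relevance).** A matrix $\Gamma$ is *relevant* if $\delta^\top\Gamma^\top\Psi\delta\ge\|\delta\|_2^2/(2K)$ for all $\delta\in\mathcal C$.

Below, $c_0$ is a sufficiently small constant and $C_0$ a sufficiently large one.

**Lemma 2.5 (Generic bounds for $\hat\beta$).** Suppose that $s\lambda\le c_0$ and $F\ge C_0\log p$. With probability at least $1-C/p$, we have $\hat\beta-\beta\in\mathcal C$ and
$$\|\hat\beta-\beta\|_2\le\begin{cases}C\sqrt s\,(\lambda+\log p/F)&\text{in all cases},\\ C\sqrt s\,\lambda&\text{if }\hat\Gamma\text{ is relevant}.\end{cases}$$

The bounds on the separate first-stage equations give only $\|(\hat A-A)\delta\|_2\le C\sqrt{ks}\,\lambda$ for unit $\delta\in\mathcal C$. They guarantee that $\hat A$ is relevant when $F\gtrsim s\log p$. To go further, we use the equations jointly.

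## 3. Main proposal

### 3.1. Choosing the instruments

The first program maximizes a convex relaxation of the empirical relevance. Let
$$\mathcal Q=\Big\{Q\in\mathbb R^{p_x\times p_x}:\ Q\succeq0,\ \operatorname{tr}Q=1,\ \sum_lN_s(q^l)\le6\sqrt s\Big\}.$$
This set contains $\delta\delta^\top$ for every unit $\delta\in\mathcal C$, because $\|\delta\|_1N_s(\delta)\le6\sqrt s$.

**Program 3.1 (Semidefinite first stage).**
$$\hat\Gamma\in\arg\max_{\Gamma\in\mathcal A}\ \min_{Q\in\mathcal Q}\ \operatorname{tr}(\Gamma^\top\hat\Psi Q).$$

This is a bilinear saddle-point problem over compact convex sets with semidefinite descriptions of polynomial size. It can be solved to accuracy $1/n$ in polynomial time. Optimization errors of that size do not affect any of our proofs.

The usual relaxation [8] bounds only the entrywise $\ell_1$ norm of $Q$. The set $\mathcal Q$ also bounds the sum of the Euclidean norms of its columns. This second bound controls overfitting over $\mathcal A$ down to $F\approx\sqrt s$.

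Without the rank condition, $\operatorname{tr}(\Sigma_dQ)$ may vanish on $\mathcal Q$. The second program instead fits all $D$-sparse combinations of the first-stage equations at once.

**Program 3.2 (Level-$D$ first stage).** For an integer $1\le D\le s$,
$$\hat\Gamma\in\arg\min_{\Gamma\in\mathcal A}\ \|\hat\Psi-\hat\Sigma_z\Gamma\|_{[D]}.$$

The objective is convex and can be evaluated by enumerating $D\times D$ submatrices. The running time is therefore $p^{O(D)}$.

**Theorem 3.3 (Estimation error bounds).** Suppose that $s\lambda\le c_0$ and that one of the following holds.

(a) The law is in $\mathcal P_{\rm rank}$, Program 3.1 is used, and $F\ge C_0\sqrt s\log p$.

(b) The law is in $\mathcal P$, Program 3.2 is used, and $F\ge C_0s\log p/\sqrt D$.

Then, with probability at least $1-C/p$, the matrix $\hat\Gamma$ is relevant and
$$\|\hat\beta-\beta\|_2\le C\sqrt{s\log p/n},\qquad\|\hat\beta-\beta\|_1\le Cs\sqrt{\log p/n}.$$

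These rates do not involve the first-stage sparsity.

### 3.2. One-step update and asymptotic normality

The population instrument for $\beta_1$ has coefficient vector $A\theta$, which satisfies $\Psi^\top A\theta=e_1$. We estimate it within
$$\mathcal G=\{\hat A\vartheta+e:\ \|\vartheta\|_1\le K,\ e\in K\mathcal E\}.$$

**Program 3.4 (Program for $\hat\gamma$).**
$$\hat\gamma\in\arg\min_{\gamma\in\mathcal G}\|\hat\Psi^\top\gamma-e_1\|_{[s]}.$$

The objective is convex and is evaluated by sorting, so this step takes polynomial time. Form
$$\hat\beta_1+\mathbb E_n'[\hat\gamma^\top z_i(y_i-x_i^\top\hat\beta)]\qquad\text{and}\qquad\mathbb E_n'[(y_i-x_i^\top\hat\beta)^2]\cdot\mathbb E_n'[(\hat\gamma^\top z_i)^2].\tag{3}$$
Repeat the whole construction with the halves exchanged. Let $\tilde\beta_1$ and $\hat\omega^2$ be the respective averages of the two versions of (3).

**Theorem 3.5 (Weak limits).** Suppose that (a) or (b) of Theorem 3.3 holds and that
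$$s\log p=o(\sqrt n),\qquad k\sqrt s\,(\log p)^{3/2}=o(n).\tag{4}$$
Then, uniformly over the respective class, $\hat\omega^2=\sigma^2\theta_1+o_{\mathbb P}(1)$ and
$$\sqrt n(\tilde\beta_1-\beta_1)/\hat\omega\leadsto N(0,1).$$

Under the rank condition, $\sigma^2\theta_1=\sigma^2(\Sigma_d^{-1})_{11}$ is the asymptotic variance of [13]. For large $n$, condition (4) implies the inequality in (a). It also implies that the level $D=\lceil(C_0s\log p/F)^2\rceil$ is admissible in (b).

## 4. Lower bounds

**Assumption 4.1 (Asymptotic regime).** The constant $K$ exceeds a suitable absolute constant. Moreover, $p_z=2p_x$, $p_x\ge n^5$, $\log p=O(\log n)$, and $(\log n)^2\le s=o(\sqrt n/\log n)$.

### 4.1. The computational threshold

**Theorem 4.2 (Low-degree lower bound).** Suppose that Assumption 4.1 holds and that $\sqrt{s\log n}\le F\le s$. There are laws $\mathbb P_0,\mathbb P_1$ of the sample with the following properties.

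(i) Each is within total variation distance $o(1)$ of a mixture of Gaussian members of $\mathcal P$ with $\Sigma_z=I$. In the first mixture $\beta=0$. In the second,
$$\|\beta\|_2\ge\frac{\sqrt s}{2F},\qquad|\beta_1|\ge\frac{s}{1024\,F\sqrt n}.$$

(ii) Uniformly over nonconstant polynomials $f$ in the entries of $(y,X,Z)$ of degree at most $s^2/F^2$,
$$\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}}\to0 .$$

By (i), an estimator with $\ell_2$ error $o_{\mathbb P}(\sqrt s/F)$ uniformly over $\mathcal P$ distinguishes $\mathbb P_0$ from $\mathbb P_1$. Likewise, take an interval for $\beta_1$ with uniform coverage $1-\alpha$ and length $o_{\mathbb P}(s/(F\sqrt n))$. Checking whether it contains zero gives a test with both errors at most $\alpha+o(1)$. When $s/F\to\infty$, this applies to every root-$n$ interval.

By (ii), no polynomial of degree $s^2/F^2$ separates the two laws even weakly. The low-degree conjecture translates this into a running time of $\exp(s^2/F^2)$, up to logarithmic factors in the exponent. That matches Theorem 3.3(b), and the error $\sqrt s/F$ matches the first bound of Lemma 2.5. The conjecture has known exceptions, notably lattice methods for noiseless problems [22]. Our construction retains inverse polynomial noise for this reason.

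In the hard instance, about $s\log p$ strong instruments identify every sparse direction except a hidden one, $b$. That direction is identified by many weak instruments whose coefficients are at the noise level. In a regression of $Xb$ on $Z$, each of them has a $t$-statistic of order $F/\sqrt s$. The weak instruments can thus be found once $b$ is known, but $b$ is hard to find.

### 4.2. The statistical threshold

When $F\le\sqrt{s\log n}$, the weak instruments remain hidden even if $b$ is known. Hence Program 3.1 works throughout the feasible range, up to logarithmic factors.

**Theorem 4.3 (Impossibility).** Suppose that Assumption 4.1 holds and that $F\le\sqrt{s\log n}$. Then every estimator $\hat\beta$ satisfies
$$\liminf_n\sup_{\mathcal P_{\rm rank}}\mathbb P\Big\{|\hat\beta_1-\beta_1|\ge\frac1{2\sqrt{s\log n}}\Big\}\ge\frac12 .$$
The same holds for the event $\{\|\hat\beta-\beta\|_2\ge1/(2\sqrt{\log n})\}$.

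## 5. Conclusion

For $s\log p=o(\sqrt n)$, the statistical requirement for root-$n$ inference is $n\gg k\sqrt s$, up to logarithmic factors, with or without the rank condition. With that condition, the requirement can be met in polynomial time. Without it, the low-degree threshold is $n\approx ks$.

We have not derived the lower bound from a standard average-case assumption such as planted clique. The exact logarithmic factors and the computational picture for $s\gg\sqrt n$ are also left open.

# Appendix: Proofs and requisite materials

## A. Materials required for Sections 2 and 3

Put $\varepsilon=\sqrt s\lambda+k\lambda^2$. Every column of every $\Gamma\in\mathcal A$ belongs to $\mathcal G$.

**Lemma A.1 (Control of the first half).** Suppose that $s\lambda\le c_0$, $F\ge C_0\log p$ and $1\le D\le s$. With probability at least $1-C/p$, the following hold.

(i) $\|\mathbb E_n[z_iv_i^\top]\|_{[r]}\le C\sqrt r\lambda$ for $r\in\{1,D\}$.

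(ii) $w^\top\hat\Sigma_zw\ge c\|w\|_2^2-C\lambda^2\|w\|_1^2$ for all $w$.

(iii) $A\in\mathcal A$ and $A\theta\in\mathcal G$. Every $\gamma\in\mathcal G$ equals $A\vartheta+e$ with $\|\vartheta\|_1\le K$ and $e\in2K\mathcal E$. In particular, $\|\gamma\|_2\le C$.

(iv) $\sup_{\gamma\in\mathcal G}\|(\hat\Psi-\Psi)^\top\gamma\|_{[s]}\le C\varepsilon$.

*Proof.* Part (i) is Lemma C.1. For (ii), apply that lemma with $r=\lfloor c/\lambda^2\rfloor$ and $c$ so small that $\|\hat\Sigma_z-\Sigma_z\|_{[r]}\le1/(4K)$. Then (1) gives
$$|w^\top(\hat\Sigma_z-\Sigma_z)w|\le(\|w\|_2^2+\|w\|_1^2/r)/(2K).$$

By (i) with $r=1$, the Lasso penalty is at least twice the sup-norm of the noise score. The basic inequality for the Lasso then shows that $e=\hat\alpha^l-\alpha^l$ satisfies
$$\|e\|_1\le4\sqrt k\|e\|_2,\qquad e^\top\hat\Sigma_ze\le3C_1\lambda\sqrt k\|e\|_2 .$$
Since $k\lambda^2\le1/C_0$, part (ii) gives $e\in\mathcal E$. The set $\mathcal E$ is convex and symmetric, so $(\hat A-A)\vartheta\in K\mathcal E$ whenever $\|\vartheta\|_1\le K$. This proves (iii).

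By Assumption 2.2(2), the $s$-sparse unit projections of $x_i$ and of $A^\top z_i$ have bounded sub-Gaussian norms. Lemma C.1 therefore gives
$$\|A^\top(\hat\Psi-\Psi)\|_\infty\le C\lambda,\qquad\|\hat\Psi-\Psi\|_{[s]}\le C\sqrt s\lambda .$$
For $\gamma=A\vartheta+e$ as in (iii), inequality (1) yields
$$\|(\hat\Psi-\Psi)^\top\gamma\|_{[s]}\le C\sqrt s\lambda+C\sqrt s\lambda\big(\sqrt k\lambda+k\lambda/\sqrt s\big)\le C\varepsilon.\qquad\square$$

*Proof of Lemma 2.5.* Condition on the first half and suppose that the conclusions of Lemma A.1 hold. The columns of $\hat\Gamma$ are then fixed and have bounded norms. By Lemma C.1 with $r=1$, with probability at least $1-C/p$ the vector $\beta$ satisfies (2) and
$$\|\Gamma^\top(\hat\Psi'-\Psi)\|_\infty\le C\lambda\quad\text{for }\Gamma\in\{\hat\Gamma,A\}.$$

Put $\delta=\hat\beta-\beta$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, we have $\delta\in\mathcal C$. For both choices of $\Gamma$,
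$$\delta^\top\Gamma^\top\Psi\delta\le2\sqrt s\,\|\delta\|_2\|\Gamma^\top\hat\Psi'\delta\|_\infty+Cs\lambda\|\delta\|_2^2.\tag{5}$$
By (2), both $\|\hat\Gamma^\top\hat\Psi'\delta\|_\infty$ and $\|\hat\Psi'\delta\|_\infty$ are at most $2C_3\lambda$. If $\hat\Gamma$ is relevant, use (5) with $\Gamma=\hat\Gamma$ and absorb the last term into the left side.

In general, the columns of $A-\hat\Gamma$ have $\ell_1$ norms at most $Ck\lambda$. Hence $\|A^\top\hat\Psi'\delta\|_\infty\le C(\lambda+k\lambda^2)$. Now use (5) with $\Gamma=A$ and Assumption 2.2(3). $\square$

*Proof of Theorem 3.3.* By Lemma 2.5, it suffices to prove relevance on the event of Lemma A.1. Let $\delta\in\mathcal C$ be a unit vector.

(a) For all $\Gamma\in\mathcal A$ and $Q\in\mathcal Q$, inequality (1) and Lemma A.1(iv) give
$$|\operatorname{tr}(\Gamma^\top(\hat\Psi-\Psi)Q)|\le\sum_l\|(\hat\Psi-\Psi)^\top\gamma^l\|_{[s]}N_s(q^l)\le C\sqrt s\,\varepsilon .$$
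Since $\delta\delta^\top\in\mathcal Q$ and $A\in\mathcal A$,
$$\begin{aligned}\delta^\top\hat\Gamma^\top\Psi\delta&\ge\min_{Q\in\mathcal Q}\operatorname{tr}(\hat\Gamma^\top\hat\Psi Q)-C\sqrt s\,\varepsilon\\&\ge\min_{Q\in\mathcal Q}\operatorname{tr}(A^\top\hat\Psi Q)-C\sqrt s\,\varepsilon\\&\ge\min_{Q\in\mathcal Q}\operatorname{tr}(\Sigma_dQ)-2C\sqrt s\,\varepsilon .\end{aligned}$$
By the rank condition, the last minimum is at least $1/K$. Moreover, $\sqrt s\,\varepsilon=s\lambda+\sqrt s\log p/F\le c_0+1/C_0$. Thus $\hat\Gamma$ is relevant.

(b) We have $\hat\Psi-\hat\Sigma_zA=\mathbb E_n[z_iv_i^\top]$. Optimality of $\hat\Gamma$ and Lemma A.1(i) therefore give
$$\|\hat\Sigma_z(\hat\Gamma-A)\|_{[D]}\le C\sqrt D\lambda .$$
Put $w=(\hat\Gamma-A)\delta$ and $\kappa=sk\lambda^2/\sqrt D\le1/C_0$. Then $\|w\|_1\le C\sqrt s\,k\lambda$ and $N_D(\delta)\le3\sqrt{s/D}$. By (1),
$$w^\top\hat\Sigma_zw\le C\sqrt D\lambda\,N_D(w)N_D(\delta)\le C\sqrt s\lambda\|w\|_2+C\kappa .$$
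Since $D\le s$, we also have $\lambda\|w\|_1\le C\kappa$. Lemma A.1(ii) now gives $\|w\|_2^2\le C(s\lambda^2+\kappa)$.

Finally, $\|A\delta\|_2\le KN_s(\delta)\le3K$. Hence
$$\delta^\top\hat\Gamma^\top\Psi\delta=\delta^\top\Sigma_d\delta+w^\top\Sigma_zA\delta\ge1/K-C\|w\|_2\ge1/(2K).\qquad\square$$

*Proof of Theorem 3.5.* Work on the events of Lemma A.1 and Theorem 3.3, and put $\gamma^*=A\theta$. Since $\gamma^*\in\mathcal G$ and $\Psi^\top\gamma^*=e_1$, two applications of Lemma A.1(iv) give
$$\|\Psi^\top\hat\gamma-e_1\|_{[s]}\le C\varepsilon.\tag{6}$$
Write $g=\hat\gamma-\gamma^*=A(\vartheta-\theta)+e$ as in Lemma A.1(iii). Then
$$g^\top\Sigma_zg=(\vartheta-\theta)^\top(\Psi^\top\hat\gamma-e_1)+e^\top\Sigma_zg\le C\varepsilon+C\sqrt k\lambda\|g\|_2 .$$
Thus $\|g\|_2^2\le C\varepsilon\to0$.

With $\delta=\hat\beta-\beta$, the first quantity in (3) equals
$$\beta_1+\mathbb E_n'[\gamma^{*\top}z_iu_i]+\mathbb E_n'[g^\top z_iu_i]-(\hat\Psi'^\top\hat\gamma-e_1)^\top\delta .$$
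Given the first half, the third term is centered with variance $O(\varepsilon/n)$. For the last term, Lemma C.1 gives $\|(\hat\Psi'-\Psi)^\top\hat\gamma\|_\infty\le C\lambda$ with probability at least $1-1/p$. By (1) and (6), that term is then at most $C\varepsilon N_s(\delta)\le C\varepsilon\sqrt s\lambda$ in absolute value. By (4),
$$\sqrt n\,\varepsilon\sqrt s\lambda=\frac{s\log p}{\sqrt n}+\frac{k\sqrt s(\log p)^{3/2}}n\to0 .$$

Averaging over the two halves gives
$$\sqrt n(\tilde\beta_1-\beta_1)=n^{-1/2}\sum_{i\le n}\gamma^{*\top}z_iu_i+o_{\mathbb P}(1).$$
The summands have bounded third moments and variance $\sigma^2\theta^\top\Sigma_d\theta=\sigma^2\theta_1$. By Cauchy–Schwarz, $\theta_1\ge1/(\Sigma_d)_{11}\ge c$. The Berry–Esseen theorem therefore applies uniformly.

It remains to treat $\hat\omega^2$. We have $\mathbb E_n'[(x_i^\top\delta)^2]\le\|\delta\|_1^2\max_l\mathbb E_n'[x_{il}^2]=O_{\mathbb P}(s^2\lambda^2)=o_{\mathbb P}(1)$. Together with $\|g\|_2\to0$ and Chebyshev's inequality, this shows that the two factors in (3) are $\sigma^2+o_{\mathbb P}(1)$ and $\theta_1+o_{\mathbb P}(1)$. $\square$

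## B. Materials required for Section 4

Throughout this section, Assumption 4.1 holds, $\sqrt{s\log n}\le F\le s$, and $n$ is large. Then $F/\log n\to\infty$ and $k\ge n/s$, so $s\log p=o(k)$.

### B.1. The weak instruments

Set
$$\rho=\frac Fs,\qquad M=\Big\lceil\frac k{8\rho}\Big\rceil,\qquad\tau=\frac1{4\sqrt n},\qquad t=\frac{\sqrt s}{2F},\qquad\xi=\sqrt{\frac sn}.$$
Then $M\le n/\log n$ and $t,\xi\to0$. Let $H$ be an $M\times s$ matrix of independent Bernoulli$(\rho)$ variables, conditioned on the following event:

- every row sum lies in $[F/2,2F]$;
- every column sum is at most $k/2$;
- any two distinct rows have inner product at most $6F^2/s$.

By Chernoff's bounds, this event fails with probability at most
$$2Me^{-F/8}+se^{-k/12}+M^22^{-6F^2/s}=o(1).$$

For $q\ge p_x$, form $W\in\mathbb R^{q\times(p_x-1)}$ as follows. Place $\tau H$ on a uniformly random set of $M$ rows and on a set $S$ of $s$ columns, with zeros elsewhere. Let $b=\mathbf 1_S/\sqrt s$. The bounds on the row and column sums give
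$$\|W\|_{\rm op}\le\tau\sqrt{Fk}=\tfrac14,\qquad\|Wb\|_2^2\ge\frac{M\tau^2F^2}{4s}\ge\tfrac1{512}.\tag{7}$$
They also give $\|tWb\|_\infty\le\tau$ and $\|\xi W^\top Wb\|_\infty\le\tau$. Define
$$\Pi=\begin{pmatrix}h^\top&0\\W&tWb\end{pmatrix}$$
in two cases:

- In the *hidden case*, $S$ is uniformly random and $h=\xi W^\top Wb$.
- In the *revealed case*, $S$ is fixed and $h=0$.

In both cases, all entries of $\Pi$ lie in $[0,\tau]$ and $\|\Pi\|_{\rm op}\le1/2$.

Let $\Pi'$ be an independent copy. Let $R$ be the size of the intersection of the two row sets, and let $J=|S\cap S'|$. Put $J_0=J$ in the hidden case and $J_0=0$ in the revealed case. Hypergeometric generating functions are dominated by binomial ones [14, Theorem 4], so
$$\mathbb E\,n^{3(R+J_0)}\le\exp\Big\{n^3\Big(\frac{M^2}q+\frac{s^2}{p_x-1}\Big)\Big\}\to1.\tag{8}$$

**Lemma B.1 (Overlap bound).** Conditionally on the row and column sets of both copies, and uniformly in these sets,
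$$\mathbb E\det(I-\Pi^\top\Pi')^{-n}\le(1+o(1))\exp\Big\{2R+J_0+\frac{RJF^2}{s^2}+\frac{R^2F^4}{s^2n}\Big\}.$$

*Proof.* The eigenvalues $\nu_j$ of $\Pi^\top\Pi'$ have modulus at most $1/4$, so $|\log(1-\nu_j)+\nu_j|\le|\nu_j|^2$. By Schur's inequality, $\sum_j|\nu_j|^2\le\|\Pi^\top\Pi'\|_F^2$. Hence
$$-\log\det(I-\Pi^\top\Pi')\le\operatorname{tr}(\Pi^\top\Pi')+\sum_{l,l'}(\Pi\Pi^\top)_{ll'}(\Pi'\Pi'^\top)_{ll'}.$$

Let $T$ count the positions at which $W$ and $W'$ are both nonzero. Then $n\operatorname{tr}(\Pi^\top\Pi')\le(T+R+J_0)/16$.

Only the first row and the $R$ common rows contribute to the double sum. There are $3R+1$ pairs that are diagonal or involve the first row, and for these each factor is at most $(s+1)\tau^2$. For the other pairs, each factor is at most $7\tau^2F^2/s$. Thus $n$ times the double sum is at most
$$\frac{(R+1)s^2}n+\frac{R^2F^4}{s^2n}\le R+o(1)+\frac{R^2F^4}{s^2n}.$$

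Without the conditioning in the definition of $H$, the variable $T$ is Binomial$(RJ,\rho^2)$, so $\mathbb Ee^{T/16}\le e^{RJ\rho^2}$. The conditioning multiplies this bound by at most $1+o(1)$. $\square$

### B.2. Proof of Theorem 4.2

*Step 1: the two laws.* Let $\eta>0$ be a small absolute constant. Let $G$ be an $m\times(p_x-1)$ matrix of independent $N(0,1/m)$ entries, where $m=\lceil C_*s\log p\rceil$. By Lemma C.1, for large $C_*$ the event
$$\|G^\top G-I\|_{[s]}\le\eta^2\tag{9}$$
has probability $1-o(1)$. Independently of $G$, draw $(b,W,\Pi)$ as in the hidden case with $q=p_z-m-1$. Put
$$B=G\big(I-(1-p^{-1})bb^\top\big).$$

Split $z_i\sim N(0,I)$ as $(z_{i1},z_i^B,z_i^W)\in\mathbb R\times\mathbb R^m\times\mathbb R^q$. Independently, draw $v_{i1}\sim N(0,1)$ and $(v_{i,-1},w_i)\sim N(0,I-\Pi^\top\Pi)$. Under $\mathbb P_1$, the data are
$$x_{i1}=z_{i1}+v_{i1},\qquad\begin{pmatrix}x_{i,-1}-B^\top z_i^B\\y_i\end{pmatrix}=\Pi^\top\begin{pmatrix}z_{i1}\\z_i^W\end{pmatrix}+\begin{pmatrix}v_{i,-1}\\w_i\end{pmatrix}.$$
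Under $\mathbb P_0$, use the same definitions with $B=G$ and $\Pi=0$.

*Step 2: proof of (i).* Work on the event (9). Put $\tilde h=\xi(W^\top W+B^\top B)b$ and
$$A=\begin{pmatrix}1&\tilde h^\top\\0&B\\0&W\end{pmatrix},\qquad\beta=\begin{pmatrix}-t\,\tilde h^\top b\\tb\end{pmatrix},\qquad u_i=w_i-v_i^\top\beta .$$
Then $A\beta=(0,tBb,tWb)$. This IV model differs from the one in Step 1 only by the term $\xi B^\top Bb\,z_{i1}$ in $x_{i,-1}$ and the term $t(Bb)^\top z_i^B$ in $y_i$.

By (9), $\|Bb\|_2\le2/p$ and $\|B\|_{\rm op}\le\|G\|_F\le2\sqrt p$. The noise covariance has eigenvalues in $[3/4,1]$. The Kullback–Leibler divergence between the two sample laws is therefore $O(n/p)=o(1)$. By (7), $\|\beta\|_2\ge t$ and $|\beta_1|\ge t\xi/512$, which are the stated bounds.

We now check membership in $\mathcal P$. Assumption 2.1 holds because the noise is Gaussian and independent of $z_i$, and $\|\beta\|_2\le1$. Each column of $A$ has at most $1+m+k/2\le k$ nonzero entries.

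For Assumption 2.2(4), take $\theta=(1+\xi\tilde h^\top b,\,-\xi b)$. Then $A\theta=(1,-\xi Bb,-\xi Wb)$, so $A^\top A\theta=e_1$ by the choice of $\tilde h$. Since $\|\tilde h\|_2=o(1)$ and $\xi\sqrt s=o(1)$, we have $\|\theta\|_1=1+o(1)$.

For Assumption 2.2(2) and (3), let $\delta=(\delta_1,\delta_{-1})\in\mathcal C$ be a unit vector. Put $a=(1-p^{-1})b^\top\delta_{-1}$ and $g=\delta_{-1}-ab$. Then $B\delta_{-1}=Gg$ and $N_s(g)\le4$. By (1) and (9),
$$\big|\|Gg\|_2-\|g\|_2\big|\le4\eta .$$
With (7), this gives $\|A\delta\|_2\le C$. It also gives
$$\|g\|_2\le\|A\delta\|_2+4\eta,\qquad\frac{|a|}{23}\le\|A\delta\|_2+\frac{\|g\|_2}4,\qquad|\delta_1|\le\|A\delta\|_2+o(1).$$
Since $1\le|\delta_1|+\|g\|_2+|a|$, we obtain $\|A\delta\|_2\ge c$ for small $\eta$. These constants are absolute.

Under $\mathbb P_0$, the IV model holds exactly with $\beta=0$, $\tilde h=0$, $W=0$ and $\theta=e_1$. Membership in $\mathcal P$ follows directly from (1) and (9).

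*Step 3: proof of (ii).* Let $D=\lfloor s^2/F^2\rfloor\le s/\log n$. A polynomial of degree at most $D$ in the data is a polynomial of degree at most $2D$ in the variables
$$\sqrt mB,\qquad(z_i,\ x_{i1}-z_{i1},\ x_{i,-1}-B^\top z_i^B,\ y_i)_{i\le n}.$$
Under $\mathbb P_0$, these variables are independent and standard normal. Under $\mathbb P_1$, given $(b,\Pi)$, they are centered Gaussian with covariance $I+\Delta$. The matrix $\Delta$ is block diagonal. Its nonzero blocks are $m$ copies of $-(1-p^{-2})bb^\top$ and $n$ copies of
$$\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix}.$$
By Lemma C.2, it suffices to show $\mathbb E\Phi_{\le D}(1)\le1+o(1)$, where
$$\Phi(\zeta)=\big(1-\zeta(1-p^{-2})^2J^2/s^2\big)^{-m/2}\det(I-\zeta\Pi^\top\Pi')^{-n}.$$

The entries of $\Pi$ and $\Pi'$ are nonnegative, so $\operatorname{tr}(\Pi^\top\Pi')^j\ge0$ for every $j$. Hence $\log\Phi$ and $\Phi$ have nonnegative Taylor coefficients, and
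$$\Phi_{\le D}(1)\le\zeta^{-D}\Phi(\zeta)\qquad\text{for }0<\zeta\le1 .$$

Suppose first that $R+J>D$, and take $\zeta=n^{-2}$. The matrix $\Pi^\top\Pi'$ has rank at most $s+1$ and norm at most $1/4$. Thus $\log\Phi(\zeta)\le(m+ns)/n^2\le1$, and
$$\Phi_{\le D}(1)\le e\,n^{2D}\le n^{3(R+J)}.$$

Suppose next that $R+J\le D$, and take $\zeta=1$. The first factor of $\Phi(1)$ is at most $\exp(mJ^2/s^2)\le e^{CJ}$, because $J\le s/\log n$ and $m=O(s\log n)$. In Lemma B.1, we have
$$\frac{RJF^2}{s^2}\le R,\qquad\frac{R^2F^4}{s^2n}\le\frac{RF^2}n\le R .$$
The conditional expectation of $\Phi(1)$ is therefore at most $(1+o(1))e^{C(R+J)}$.

Combining the two cases gives $\mathbb E\Phi_{\le D}(1)\le(1+o(1))\,\mathbb E\,n^{3(R+J)}$. This tends to one by (8). $\square$

### B.3. Proof of Theorem 4.3

The class $\mathcal P_{\rm rank}$ increases with $k$, which need not be an integer. We may therefore assume that $F=\sqrt{s\log n}$, so that $t=1/(2\sqrt{\log n})$. Draw $W$ and $\Pi$ as in the revealed case with $q=p_x$, and put
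$$A=\begin{pmatrix}1&b^\top/\sqrt s\\0&I-bb^\top\\0&W\end{pmatrix},\qquad\beta=t\begin{pmatrix}-1/\sqrt s\\b\end{pmatrix}.$$
Then $A\beta=(0,0,tWb)$. Take $z_i\sim N(0,I)$, and define $v_i$, $w_i$ and $u_i$ as in Section B.2.

Each column of $A$ has at most $1+s+k/2\le k$ nonzero entries, and $\|A\|_{\rm op}\le3$. For any $\delta$, put $a=b^\top\delta_{-1}$ and $g=\delta_{-1}-ab$. By (7),
$$\|g\|_2\le\|A\delta\|_2,\qquad\frac{|a|}{23}\le\|A\delta\|_2+\frac{\|g\|_2}4,\qquad|\delta_1|\le\|A\delta\|_2+|a| .$$
Hence $\Sigma_d\succeq cI$.

The matrix $\Sigma_d$ is block diagonal, with one block formed by the first coordinate and $S$. Also $\Sigma_de_1=e_1+(0,b/\sqrt s)$. Thus $\theta=e_1-\Sigma_d^{-1}(0,b/\sqrt s)$ satisfies $\|\theta\|_1\le1+C\sqrt{(s+1)/s}$. The model therefore belongs to $\mathcal P_{\rm rank}$.

Let $\mathbb P_+$ be the mixture of these sample laws over $W$. Let $A_0$ be the deterministic matrix obtained from $A$ by replacing $W$ with zero. Let $\mathbb P_*$ be the law under which the entries of $(z_i,\,x_i-A_0^\top z_i,\,y_i)_{i\le n}$ are independent and standard normal.

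Apply Lemmas C.2 and B.1 with $J=s$ and $R\le M\le n/\log n$. This gives
$$1+\chi^2(\mathbb P_+,\mathbb P_*)\le(1+o(1))\,\mathbb E\exp\{2R+2R\log n\}\le(1+o(1))\,\mathbb E\,n^{3R},$$
which tends to one by (8).

Changing the sign of $y$ preserves $\mathbb P_*$. It maps $\mathbb P_+$ to a mixture $\mathbb P_-$ of members of $\mathcal P_{\rm rank}$ with regression vector $-\beta$. The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ therefore tends to zero. Since $|\beta_1|=t/\sqrt s$ and $\|\beta\|_2\ge t$, both claims follow by the two-point testing argument. $\square$

## C. Technical lemmas

**Lemma C.1 (Concentration on sparse vectors).** Let $(a_i,b_i)$, $i\le N$, be i.i.d. pairs of random vectors of dimensions at most $p$. Suppose that their $r$-sparse unit projections have sub-Gaussian norms at most $L$. If $r\log p\le N$, then with probability at least $1-1/p$,
$$\Big\|\frac1N\sum_{i\le N}a_ib_i^\top-\mathbb E[a_1b_1^\top]\Big\|_{[r]}\le CL^2\sqrt{\frac{r\log p}N}.$$

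*Proof.* On each support of size at most $r$, take a $1/4$-net of the unit sphere. The norm is at most twice the maximum of the bilinear form over pairs of net points, and at most $(9p)^{2r}$ pairs are needed. For each pair, the summands are centered with sub-exponential norm at most $CL^2$. Apply Bernstein's inequality [21, Proposition 5.16] and a union bound. $\square$

**Lemma C.2 (Gaussian mixtures).** Let $\mathbb P_0=N(0,I)$. Let $\mathbb P_1$ be the mixture of $N(0,I+\Delta)$, where the random symmetric matrix $\Delta$ takes finitely many values and $\|\Delta\|_{\rm op}<1$. For an independent copy $\Delta'$, put $\Phi(\zeta)=\det(I-\zeta\Delta\Delta')^{-1/2}$. Let $\Phi_{\le D}$ be its Taylor polynomial of degree $D$ at zero. Then $1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\Phi(1)$, and every polynomial $f$ of degree at most $2D$ satisfies
$$(\mathbb E_1f-\mathbb E_0f)^2\le\big(\mathbb E\Phi_{\le D}(1)-1\big)\operatorname{Var}_0f .$$

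*Proof.* Let $L_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $\mathbb P_0$. A Gaussian integral gives $\langle L_\Delta,L_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-1/2}$ in $L^2(\mathbb P_0)$. This proves the first claim.

The function $L_\Delta$ is even, so its Hermite components $L_\Delta^{(j)}$ vanish for odd $j$. The Ornstein–Uhlenbeck operator with correlation $\sqrt\zeta$ maps $L_\Delta$ to $L_{\zeta\Delta}$ and multiplies $L_\Delta^{(2d)}$ by $\zeta^d$. Hence
$$\Phi(\zeta)=\sum_{d\ge0}\zeta^d\langle L_\Delta^{(2d)},L_{\Delta'}^{(2d)}\rangle .$$
It follows that $\mathbb E\Phi_{\le D}(1)-1$ is the squared norm of the projection of $d\mathbb P_1/d\mathbb P_0$ onto degrees $1,\dots,2D$. The second claim follows from Cauchy–Schwarz. $\square$
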